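# SELECTION AMONG INFINITELY MANY PARAMETRIC MODELS CAN ASYMPTOTICALLY DOMINATE THE NONPARAMETRIC ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** Letting the data choose between parametric and nonparametric estimators is usually seen as a trade, where gains near the model are paid for elsewhere. We show that with an unending nested list of models, nothing need be paid to first order. For integrated squared error over a family of linear focus parameters, we build a randomised rule from the ingredients of the averaged focused information criterion (AFIC). It reports one fitted model or the nonparametric estimate, without averaging or shrinkage. Under regularity conditions its risk exceeds the nonparametric risk by at most $o(1/n)$, uniformly. Under a spectral condition it gains an amount of order $1/n$ at and near interior members of the models. For a distribution function on $[0,1]$, the uniformity extends over all distributions. In the Gaussian limit experiment for that example, ordinary penalised likelihood, started at a high enough order, dominates exactly when the penalty per parameter lies strictly between 1 and 2. Neither AIC nor AFIC does. In Gaussian experiments, domination is impossible with one parametric candidate or in finite dimension. For diagonal loss and coordinate models it is also impossible with finitely many candidates, or when the loss weights decay at a fast enough geometric rate.

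*Key words and phrases:* Admissibility, empirical distribution function, focused information criterion, model selection, preliminary test, Stein phenomenon.

## 1. Introduction

Jullum and Hjort (2017) made it possible to rank parametric models together with a nonparametric alternative. Their criteria estimate each candidate's risk, for one focus parameter (FIC) or for a weighted family of them (AFIC). These risks belong to candidates fixed in advance, whereas the statistician reports the winner. Can the winner be guaranteed to do as well as the nonparametric estimator whatever the true distribution, and better when a model is adequate?

The classical theory suggests not. Sclove, Morris and Radhakrishnan (1972) showed that preliminary-test estimators of a normal mean have, at some parameter values, larger risk than the unrestricted estimator. Kempthorne (1984), following Stone (1981), proved that in normal regression with prediction loss, every variable selection rule is admissible among such rules. In particular, none improves on the full model. Consistent selection even has unbounded maximal risk (Leeb and Pötscher (2008)).

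Uniform improvements have instead come from mixing restricted and unrestricted estimates in the manner of Stein; see Hansen (2016) and Cheng, Liao and Shi (2019). Smoothing gives second-order improvements of the empirical distribution function over smoothness classes (Golubev and Levit (1996)). For a scalar focus there is no first-order improvement (Hájek (1972)), and one can only optimise the trade (Armstrong, Kline and Sun (2024)). A preliminary test does improve the usual estimator of a normal variance (Stein (1964)). We know of no earlier such result for a normal mean with known covariance, or for a distribution function.

We show that the classical obstacle can disappear when the widest model is nonparametric and the list of models has no last member.

### 1.1. The idea

Let $X_i=\delta_i+Z_i$, with independent standard normal $Z_i$, and take the loss $\sum_i\lambda_i(\hat\delta_i-\delta_i)^2$. Replacing $X_i$ by zero saves
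$$\lambda_i(Z_i^2-\delta_i^2)=\lambda_i(2X_iZ_i-X_i^2).$$
If the $\delta_i$ have independent $\mathrm N(0,v_i)$ priors, then
$$\mathrm E(2X_iZ_i-X_i^2\mid X)=\frac{1-v_i}{1+v_i}X_i^2. \tag{1.1}$$
With all $v_i=1$, every selection rule has the same Bayes risk. In finite dimension this rules out domination.

Local alternatives in a nonparametric model satisfy $\sum\delta_i^2<\infty$, a set to which this prior gives no mass. This leaves an opening. Suppose a model is considered only after all larger models have been accepted. The risk taken in trying it can then be charged to the saving already made by the next larger model. That model's risk is charged to its successor, and so on. A finite list leaves a deficit at its top, and the deficit vanishes as the list grows.

### 1.2. Motivating illustration

Suppose a distribution function $G$ on $[0,1]$ is to be estimated with loss $\int(\hat G-G)^2\,\mathrm dy$. Fit by maximum likelihood the models whose log-densities are cosine series with $2,4,8,\ldots$ terms. Our rule returns one of these fits or the empirical distribution function. Its asymptotic risk is never larger than that of the empirical distribution function, uniformly over all distributions on $[0,1]$. It is strictly smaller whenever the log-density is a finite cosine series, and under all contiguous alternatives to such a distribution.

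### 1.3. The present paper

Section 2 defines the rule and proves the key inequality. Section 3 gives the main result for i.i.d. data and verifies the illustration. Section 4 establishes exact domination in the limit experiment and locates the penalty threshold. Section 5 contains the impossibility results, and Section 6 some concluding remarks.

## 2. Derivation of the Selection Rule

Let $Y_1,\ldots,Y_n$ be i.i.d. from $G$, on a closed set $\mathcal Y\subset\mathbb R^d$. The focus is $\mu(G)=\int h\,\mathrm dG$, with $h$ taking values in a separable Hilbert space $\mathcal H$, and the loss is $\|\hat\mu-\mu\|^2$. Taking $\mathcal H=L^2(W)$ gives the AFIC loss with weight measure $W$. The nonparametric estimator is $\hat\mu_{\rm np}=n^{-1}\sum_i h(Y_i)$.

For $j=1,2,\ldots$, the model $M_j$ consists of distributions $F_{j,\theta}$ with densities $f_j(y;\theta)$, where $\theta$ ranges over a compact box $\Theta_j$. Its estimator is $\hat\mu_j=\mu(F_{j,\hat\theta_j})$, with $\hat\theta_j$ a maximum likelihood estimator. We call $F_{j,\theta}$ an *interior member* of $M_j$ when $\theta$ is interior to $\Theta_j$. The true distribution belongs to a class $\mathcal G$. We assume the following.

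**(C1)** Each parametrisation is one-to-one, and $\log f_j$ is continuous in $(y,\theta)$. For interior $\theta$, its first two $\theta$-derivatives $u_j$ and $I_j$ exist and are continuous in $(y,\theta)$. Under the model, $\mathrm Eu_j=0$ and $J_j=\mathrm Eu_ju_j^{\rm t}=-\mathrm EI_j$ is nonsingular. The model $M_j$ arises from $M_{j+1}$ by fixing some coordinates and restricting the others, and its interior members are interior members of $M_{j+1}$.

**(C2)** The class $\mathcal G$ is weakly compact and contains the models. For each $j$ and each compact $K$ interior to $\Theta_j$, the function $\sup_{\Theta_j}|\log f_j|+\sup_K(\|u_j\|^2+\|I_j\|)$ is uniformly integrable over $\mathcal G$.

**(C3)** The map $h$ is continuous with $\|h\|\le1$, and $\mu$ is one-to-one on $\mathcal G$. The numbers $\eta_j(F)$ defined below are positive.

When $\mathcal Y$ is compact and (C1) holds, (C2) is satisfied by the class of all distributions on $\mathcal Y$.

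At an interior member $F$ of $M_j$, the nonparametric and parametric influence functions differ by
$$\rho_j(y)=h(y)-\mu(F)-\mathrm E_F(hu_j^{\rm t})J_j^{-1}u_j(y).$$
Let $R_j(F)$ be the covariance operator of $\rho_j(Y)$, and put
$$\eta_j(F)=\operatorname{tr}R_j(F),\qquad \tau_j(F)=\text{the largest eigenvalue of }R_j(F).$$
Thus $\eta_j/n$ is the first-order risk saved by using model $j$ when it is true. Since $\rho_j$ is the residual from projecting on the scores, $1\ge\eta_j\ge\eta_{j+1}$. By (C1) and (C2), these quantities are continuous in $\theta$.

### 2.1. The rule

Write $Q_j=n\|\hat\mu_{\rm np}-\hat\mu_j\|^2$ and $\hat\eta_j=\eta_j(F_{j,\hat\theta_j})$. With this model-based variance estimate, $2\hat\eta_j-Q_j$ is $n$ times the saving that the untruncated AFIC attributes to model $j$; compare equation (5.2) of Jullum and Hjort (2017).

Fix $\varepsilon\in(0,1/2)$, and define
$$\omega_j=\frac{\varepsilon}{192\,j(j+1)},\qquad a(y)=\{\min(1,6-4y)_+\}^2,\qquad c_j=\chi_j\min\Big(1,\frac{\omega_j^2\eta_j\eta_{j+1}}{\tau_j^2}\Big).$$
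The function $a$ equals 1 up to $5/4$, vanishes from $3/2$ onwards, and satisfies $|a'|\le8\sqrt a$.

The factor $\chi_j:\Theta_j\to[0,1]$ only handles the boundary. It is continuous and vanishes exactly on the boundary of $\Theta_j$. It equals 1 at those members of $M_1,\ldots,M_j$ that are at distance at least $1/j$ from the boundary of their own parameter space.

Given $L$ models, start at the nonparametric estimator, which has index $L+1$. For $j=L,L-1,\ldots,1$, step down from $j+1$ to $j$ with probability
$$a_j=c_j(\hat\theta_j)\,a(Q_j/\hat\eta_j), \tag{2.1}$$
taken as zero if $\hat\theta_j$ is on the boundary. Stop at the first failure. Call the final index $\hat\jmath$, and report $\hat\mu_{\hat\jmath}$. Searching from the largest model downwards goes back to Anderson (1962); see also Lepskii (1990).

Let $\hat A=2\hat\eta_{\hat\jmath}-Q_{\hat\jmath}$ be the saving claimed for the selected model, with $\hat A=0$ if $\hat\jmath=L+1$. When a parametric model is selected,
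$$Q_{\hat\jmath}\le\tfrac32\hat\eta_{\hat\jmath},\qquad \hat A\ge\tfrac12\hat\eta_{\hat\jmath}. \tag{2.2}$$

### 2.2. The key inequality

The claimed saving is biased by selection. Tibshirani and Rosset (2019) call such bias excess optimism, and bound it additively in several settings. We need to bound it by a fraction of the claim itself, however small that claim may be.

**Lemma 1.** *Let $V,V_1,\ldots,V_L$ be jointly Gaussian in $\mathcal H$, with mean zero and $\mathrm E(V\otimes V_j)=\mathrm E(V_j\otimes V_j)=R_j$. Let $R_j$ have trace $\eta_j$ and largest eigenvalue $\tau_j$. Suppose that $\eta_1\ge\cdots\ge\eta_L\ge\eta_{L+1}>0$ for a further number $\eta_{L+1}$, and that the constants $c_j\in[0,1]$ satisfy $c_j\tau_j^2\le\omega_j^2\eta_j\eta_{j+1}$.*

*For arbitrary $b_j\in\mathcal H$, put $g_j=b_j+V_j$ and $g_{L+1}=0$. Run the rule with $Q_j=\|g_j\|^2$ and $\hat\eta_j=\eta_j$. Then $\Delta=\mathrm E(\|V\|^2-\|V-g_{\hat\jmath}\|^2)$ satisfies*
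$$|\Delta-\mathrm E\hat A|\le\varepsilon\,\mathrm E\hat A+\eta_{L+1}/L^2.$$
*The same holds if the list starts at an index $m>1$.*

**Proof.** Put $y_l=Q_l/\eta_l$ and $\varphi_l=a_l\cdots a_L$, with $\varphi_{L+1}=1$. Let $\pi_j$ be the conditional probability of selecting $j$, and write
$$\Psi=\sum_{j\le L}\pi_jg_j,\qquad S=\sum_{j\le L}\pi_j\eta_j.$$
By (2.2), $\mathrm ES\le2\,\mathrm E\hat A$.

Let $\Psi_l$ and $S_l$ be the corresponding averages for a search started at model $l$. Then $\Psi_1=g_1$, $S_1=\eta_1$, and
$$\Psi_{l+1}=a_l\Psi_l+(1-a_l)g_{l+1},\qquad S_{l+1}=a_lS_l+(1-a_l)\eta_{l+1},$$
with $\Psi=\Psi_{L+1}$ and $S=a_LS_L$. Hence, for $l\le L$,
$$\frac{\partial\Psi}{\partial a_l}=\varphi_{l+1}(\Psi_l-g_{l+1}),\qquad S_l\ge\eta_l,\qquad S\ge\varphi_lS_l. \tag{2.3}$$

We have $\Delta=\mathrm E\{2\langle V,\Psi\rangle-\sum_{j\le L}\pi_jQ_j\}$. The map $\Psi$ is bounded and Lipschitz in $(g_1,\ldots,g_L)$, and the $y_l$ have no atoms. Gaussian integration by parts (Stein (1981)) therefore gives $\mathrm E\langle V,\Psi\rangle=\mathrm ES+\sum_l\mathrm ET_l$, where
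$$T_l=\frac{2c_la'(y_l)}{\eta_l}\,\varphi_{l+1}\langle R_lg_l,\Psi_l-g_{l+1}\rangle.$$
Thus $\Delta-\mathrm E\hat A=2\sum_l\mathrm ET_l$.

Where $T_l\ne0$, we have $y_l\le3/2$, and also $y_{l+1}\le3/2$ if $l<L$. Every $g_j$ with positive weight in $\Psi_l$ then has $y_j\le3/2$, so $\|\Psi_l\|^2\le\frac32S_l$ by Jensen's inequality. Moreover, $c_l|a'(y_l)|\le8\sqrt{c_la_l}$. For $l<L$ this gives
$$
\begin{aligned}
|T_l|&\le24\,\frac{\sqrt{c_l}\,\tau_l}{\sqrt{\eta_l}}\,\varphi_{l+1}\big(\sqrt{a_lS_l}+\sqrt{\eta_{l+1}}\big)\\
&\le24\,\omega_l\varphi_{l+1}\sqrt{\eta_{l+1}}\big(\sqrt{a_lS_l}+\sqrt{\eta_{l+1}}\big)\\
&\le48\,\omega_l\varphi_{l+1}S_{l+1}\le48\,\omega_lS,
\end{aligned}
$$
using (2.3) and $a_lS_l\le S_{l+1}$. Since $g_{L+1}=0$, the top term satisfies
$$|T_L|\le24\,\omega_L\sqrt{\eta_{L+1}S}\le12\,\omega_L(S+\eta_{L+1}).$$
Summing, $|\Delta-\mathrm E\hat A|\le96(\sum_l\omega_l)\mathrm ES+24\,\omega_L\eta_{L+1}$, and $\sum_l\omega_l\le\varepsilon/192$ finishes the proof. The starting index played no role. ∎

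## 3. Uniform Domination for I.I.D. Data

### 3.1. The main result

The gain over the nonparametric estimator is
$$\Delta_n(G)=n\,\mathrm E_G\{\|\hat\mu_{\rm np}-\mu(G)\|^2-\|\hat\mu_{\hat\jmath}-\mu(G)\|^2\}.$$
Strict gains require the variance saved by the large models to be spread over many directions. The condition we use is
$$l^2\,\tau_l/\sqrt{\eta_l\eta_{l+1}}\to0\quad\text{as }l\to\infty. \tag{3.1}$$

**Theorem 1.** *Assume (C1)–(C3), and let $L=L_n\to\infty$ slowly enough.*

*(i) There are numbers $e_n\to0$ such that, for every $G\in\mathcal G$,*
$$|\Delta_n(G)-\mathrm E_G\hat A|\le\varepsilon\,\mathrm E_G\hat A+e_n.$$
*In particular, $\inf_{G\in\mathcal G}\Delta_n(G)\ge-e_n$.*

*(ii) Let $F$ be an interior member of one of the models, at which (3.1) holds. Then $\liminf_n\Delta_n(G_n)>0$ for every sequence $G_n\in\mathcal G$ with $G_n^n$ contiguous to $F^n$.*

*(iii) If $M_m$ is the smallest model containing $F$, and $c_l(F)=1$ for all $l\ge m$, then $\liminf_n\Delta_n(F)\ge(1-2\varepsilon)\eta_m(F)$.*

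Part (i) also says that the AFIC saving of the selected model is honest on average, up to relative error $\varepsilon$. In case (iii), the rule recovers nearly the whole saving that knowledge of the true model would bring.

**Proof.** In Steps 1–3, $L$ is fixed.

*Step 1: Expansions along arbitrary sequences.* Let $G_n\in\mathcal G$ converge weakly to $G$, and sample from $G_n$. Put
$$V_n=\sqrt n\{\hat\mu_{\rm np}-\mu(G_n)\},\qquad g_{n,j}=\sqrt n(\hat\mu_{\rm np}-\hat\mu_j).$$
Then $\mathrm E\|V_n\|^2\le1$ and $\mu(G_n)\to\mu(G)$.

If $G\notin M_j$, then $\mu(G)$ has positive distance from the compact set $\mu(M_j)$. So $Q_j\to\infty$ and $a_j\to0$ in probability.

Suppose instead that $G=F_{j,\theta}$. By (C1) and (C2), the normalised log-likelihood converges uniformly, in probability, to its expectation under $G$. Hence $\hat\theta_j\to\theta$. If $\theta$ is on the boundary, then again $a_j\to0$.

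If $\theta$ is interior, let $\theta_n$ maximise $\int\log f_j\,\mathrm dG_n$. Then $\theta_n\to\theta$, and $\int u_j(\cdot\,;\theta_n)\,\mathrm dG_n=0$ for large $n$. By (C2), $u_j(\cdot\,;\theta_n)-u_j(\cdot\,;\theta)\to0$ in $L^2(G_n)$, and the averaged Hessian converges uniformly near $\theta$. Taylor expansion of the likelihood equation gives
$$\sqrt n(\hat\theta_j-\theta_n)=J_j^{-1}n^{-1/2}\sum_i\Big\{u_j(Y_i;\theta)-\int u_j(\cdot\,;\theta)\,\mathrm dG_n\Big\}+o_{\rm pr}(1).$$
The model is differentiable in quadratic mean (van der Vaart (1998, Lemma 7.6)) and $h$ is bounded. So $\theta\mapsto\mu(F_{j,\theta})$ has the derivative $\mathrm E_\theta(hu_j^{\rm t})$, which is continuous. Therefore
$$g_{n,j}=b_{n,j}+V_{n,j}+o_{\rm pr}(1),\qquad V_{n,j}=n^{-1/2}\sum_i\Big\{\rho_j(Y_i)-\int\rho_j\,\mathrm dG_n\Big\}, \tag{3.2}$$
where $b_{n,j}=\sqrt n\{\mu(G_n)-\mu(F_{j,\theta_n})\}$ is non-random, and need not be bounded.

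By nesting, the indices for which $G$ is an interior member form a set $\{m,\ldots,L\}$, possibly empty. Smaller indices are selected with probability tending to zero.

The vector $(V_n,V_{n,m},\ldots,V_{n,L})$ has a Gaussian limit $(V,V_m,\ldots,V_L)$. Its finite-dimensional projections converge by Lindeberg's theorem and (C2). For tightness, note that for any finite-rank projection $P$,
$$\mathrm E\|(I-P)V_n\|^2\le\int\|(I-P)h\|^2\,\mathrm dG_n\to\int\|(I-P)h\|^2\,\mathrm dG,$$
which can be made arbitrarily small, and that $V_n-V_{n,j}$ lies in a fixed finite-dimensional space. Since $\rho_j$ is uncorrelated with $u_j$, the limit has the covariance structure of Lemma 1, with $R_j=R_j(G)$.

*Step 2: The uniform bound.* Given the data, the expected gain is
$$\sum_{j\le L}\pi_j(2\langle V_n,g_{n,j}\rangle-Q_j).$$
By (2.2) it is bounded in absolute value by $3\|V_n\|+2$, and so is uniformly integrable. For $\hat\eta_j$ bounded away from zero, it is Lipschitz in the variables $(g_{n,j},\hat\eta_j,c_j)$, with constant $C(1+\|V_n\|)$, because $a$ vanishes at large arguments. It is also Lipschitz in $V_n$. The conditional expectation of $\hat A$ is likewise bounded and Lipschitz.

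Realise the convergence of Step 1 almost surely, by Skorokhod's representation. It follows that $\Delta_n(G_n)$ and $\mathrm E\hat A$ differ by $o(1)$ from their counterparts in Lemma 1, taken with the list $m,\ldots,L$ and the shifts $b_j=b_{n,j}$. If the list is empty, both tend to zero. The lemma holds for all shifts, and every sequence in $\mathcal G$ has a weakly convergent subsequence. Hence
$$\limsup_n\,\sup_{G\in\mathcal G}\big\{|\Delta_n(G)-\mathrm E_G\hat A|-\varepsilon\,\mathrm E_G\hat A\big\}\le L^{-2}. \tag{3.3}$$

*Step 3: True models are reached.* Let $\mathcal K_{m,L}$ be the compact set of $F\in M_m$ with $c_l(F)=1$ for $m\le l\le L$. On this set $\tau_l/\eta_l\le\omega_l$. Along convergent sequences in it, (3.2) holds with $b_{n,l}=0$ for $l\ge m$. The variable $\|V_l\|^2/\eta_l$ has mean 1 and variance at most $2\tau_l/\eta_l$. By Chebyshev's inequality it exceeds $5/4$ with probability at most $32\omega_l$. Consequently,
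$$\limsup_n\,\sup_{F\in\mathcal K_{m,L}}\Pr{}_F(\hat\jmath>m)\le32\sum_{l\ge m}\omega_l=\frac{\varepsilon}{6m}. \tag{3.4}$$

*Step 4: Growing lists.* Choose $n_L$ such that, for $n\ge n_L$ and all $m\le L$, the suprema in (3.3) and (3.4) exceed the stated bounds by at most $1/L$. Any $L_n\to\infty$ with $n_{L_n}\le n$ for large $n$ then gives (i).

Under the assumptions of (ii), $c_l(F)=1$ for all large $l$. By (3.4), $\hat\jmath$ is tight under $F$, and by contiguity it is tight under $G_n$. Fix $m$, with $F$ interior to $M_m$, such that $\liminf\Pr_{G_n}(\hat\jmath\le m)>0$. For each $j\le m$, Step 1 and contiguity show that either $a_j\to0$ or $\hat\eta_j\to\eta_j(F)\ge\eta_m(F)$. By (2.2), $\liminf\mathrm E_{G_n}\hat A>0$, and (ii) follows from (i).

In case (iii), $\Pr_F(\hat\jmath<m)\to0$, so $\liminf\Pr_F(\hat\jmath=m)\ge1-\varepsilon/6$. Also
$$\hat A\ge2\hat\eta_m\mathbf 1\{\hat\jmath=m\}-\min(Q_m,\tfrac32\hat\eta_m),$$
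and the last term has limiting mean at most $\mathrm E\|V_m\|^2=\eta_m$. Thus $\liminf\mathrm E_F\hat A\ge(1-\varepsilon/3)\eta_m$, and (i) gives the claim. ∎

### 3.2. Estimating a distribution function

Take $\mathcal Y=[0,1]$ and $h(y)=\mathbf 1\{y\le\cdot\}\in L^2[0,1]$, so that $\hat\mu_{\rm np}$ is the empirical distribution function. Let $M_j$ have densities
$$f_j(y;\theta)\propto\exp\Big\{\sum_{i=1}^{2^j}\theta_i\sqrt2\cos(i\pi y)\Big\},\qquad \max_i|\theta_i|\le j.$$

**Corollary 1.** *For these models, Theorem 1(i) holds with $\mathcal G$ the class of all distributions on $[0,1]$. Theorem 1(ii) applies to every $F$ whose log-density is a finite cosine series.*

**Proof.** Conditions (C1) and (C2) are immediate. The map $h$ is continuous with $\|h\|\le1$, and $\mu$ is one-to-one.

Put $k=2^j$. For $v\in\mathcal H$, the number $\langle R_j(F)v,v\rangle$ is the squared $L^2(F)$ distance from $y\mapsto\langle h(y),v\rangle$ to the span of the constant and the first $k$ cosines. If $K^{-1}\le f\le K$, it is therefore within a factor $K$ of its value at the uniform distribution. There, since
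$$\int_0^x\sqrt2\cos(i\pi y)\,\mathrm dy=\frac{\sqrt2\sin(i\pi x)}{i\pi},$$
the nonzero eigenvalues of $R_j$ are $(i\pi)^{-2}$ for $i>k$. Thus
$$\tau_j\le\frac{K}{\pi^2(k+1)^2},\qquad \eta_j\ge\frac1{K\pi^2(k+1)}.$$
This completes (C3), and gives $\tau_j/\sqrt{\eta_j\eta_{j+1}}\le\sqrt2K^22^{-j}$, which implies (3.1). ∎

**Remark 1.** The remainder $e_n$ cannot be removed while keeping a strict gain. For each fixed $n$, the empirical distribution function is admissible over the class of all distributions (Cohen and Kuo (1985)).

## 4. Exact Domination, Penalised Likelihood, and AFIC

We now work in the Gaussian limit experiment. One observes $X=\delta+Z$, with $\delta\in\ell^2$ and independent standard normal coordinates $Z_i$. The loss is $|\hat\delta-\delta|_\Lambda^2$, where $|x|_\Lambda=\|\Lambda^{1/2}x\|$ and $\Lambda$ is a positive, injective trace-class operator.

A parametric model is a finite-dimensional subspace, and its estimator is the orthogonal projection $PX$. The nonparametric estimator is $X$. A *selection rule* chooses, possibly at random, between $X$ and the projections in a countable list. Write $D(\delta)$ for the risk of $X$ minus the risk of the selected estimator. The rule *dominates* if $D\ge0$ everywhere and $D>0$ somewhere.

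### 4.1. The step-down rule

For nested models with projections $P_l$, define $\eta_l$ and $\tau_l$ from $R_l=\Lambda^{1/2}(I-P_l)\Lambda^{1/2}$. Use (2.1) with $\chi_l=1$, $\hat\eta_l=\eta_l$ and $Q_l=|(I-P_l)X|^2_\Lambda$. Accept each model independently with probability $a_l$, and select the smallest $j$ such that all $l\ge j$ are accepted.

**Proposition 1.** *If (3.1) holds, this rule selects a parametric model with probability one, and $D(\delta)>0$ for every $\delta\in\ell^2$.*

**Proof.** Apply Lemma 1 with $V=\Lambda^{1/2}Z$ and $g_l=\Lambda^{1/2}(I-P_l)X$. The shifts satisfy $\|b_l\|^2\le\tau_l\|\delta\|^2$. For large $l$ we have $c_l=1$ and $\tau_l/\eta_l\le\omega_l$, so $Q_l/\eta_l$ has mean $1+O(\omega_l)$ and variance $O(\omega_l)$. By Chebyshev's inequality and the Borel–Cantelli lemma, $a_l=1$ for all large $l$, almost surely.

The rule with $L$ models thus eventually agrees with the infinite rule. Its gain is bounded by $C(1+\|V\|)$, so we may let $L\to\infty$ in the lemma. This gives $D(\delta)\ge\frac12(1-\varepsilon)\mathrm E\eta_{\hat\jmath}>0$. ∎

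### 4.2. The penalty threshold

The phenomenon does not depend on randomisation, or on a specially built rule. Consider the cosine models of all orders $k$, near the uniform distribution. The $X_i$ are then the limits of the normalised empirical cosine coefficients. Up to a constant factor, $\Lambda$ is diagonal with entries $\lambda_i=i^{-2}$. Model $k$ keeps $X_1,\ldots,X_k$, and its log-likelihood ratio statistic against the uniform is $\sum_{i\le k}X_i^2$.

Penalised likelihood, with penalty $c$ per parameter and minimal order $k_0$, selects
$$\hat k=\operatorname*{argmax}_{k\ge k_0}\sum_{k_0<i\le k}(X_i^2-c).$$
AIC has $c=2$. The maximiser is almost surely finite for $c>1$, and does not exist for $c\le1$; compare the minimal penalties of Birgé and Massart (2007). AFIC instead minimises $\sum_{i\le k}\lambda_i+\sum_{i>k}\lambda_i(X_i^2-1)$ over $k_0\le k\le\infty$, with the second sum possibly truncated at zero.

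**Theorem 2.** *Let $\lambda_i=i^{-2}$.*

*(i) If $1<c<2$, then for all sufficiently large $k_0$, penalised likelihood has $D(\delta)>0$ for every $\delta\in\ell^2$.*

*(ii) If $c\ge2$, then for every $k_0$ there is a $\delta\in\ell^2$ with $D(\delta)<0$. The same is true of AFIC, truncated or not.*

We first record an estimate for noncentral chi-squared variables.

**Lemma 2.** *There is an absolute constant $C$ with the following property. If $m\ge16$, and $T$ is chi-squared with $N=m^2-m$ degrees of freedom and any noncentrality, then*
$$\Pr(T\le t+2m)\le m\Pr(T<t)+Cm^{-4}\quad\text{for all real }t.$$

**Proof.** Write $T=\|U\|^2$ with $U\sim\mathrm N(\nu,I_N)$, and let $\sigma=N+\|\nu\|^2\ge m^2/2$. If $t\le\sigma/2$, the left side is at most $\Pr(T\le3\sigma/4)\le e^{-\sigma/128}$. This follows from $\mathrm Ee^{-uT}\le\exp\{-(u-2u^2)\sigma\}$ at $u=1/16$.

If $t>\sigma/2$, let $r=(1+4m/\sigma)^{-1/2}$. Then $T\le t+2m$ implies $\|rU\|^2<t$. Let $\ell$ be the density of the law of $rU$ with respect to that of $U$. Splitting according to whether $\ell\le m$ gives
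$$\Pr(\|rU\|^2<t)\le m\Pr(T<t)+m^{-4}\mathrm E\,\ell(rU)^4.$$
A Gaussian integration yields
$$\mathrm E\,\ell(rU)^4=\{r^8(5-4r^2)\}^{-N/2}\exp\Big\{\frac{10(1-r)^2\|\nu\|^2}{5-4r^2}\Big\}.$$
Put $w=1-r^2\le4m/\sigma\le1/2$. Then $r^8(5-4r^2)=(1-w)^4(1+4w)=\exp\{O(w^2)\}$. The logarithm of the expectation is thus $O(w^2\sigma)=O(m^2/\sigma)=O(1)$. ∎

**Proof of Theorem 2.** Write $\eta(k)=\sum_{i>k}\lambda_i$, so that $1/(k+1)\le\eta(k)\le1/k$. We have
$$D(\delta)=\mathrm E\sum_{i>\hat k}\lambda_i(2X_iZ_i-X_i^2).$$

*(i)* Choose $\alpha>0$ with $\gamma=2-\alpha-(1+\alpha)c>0$, and put $s=\alpha/4$. The variable $W_i=2X_iZ_i+\alpha X_i^2$ satisfies
$$\mathrm Ee^{-sW_i}=\{1+2s(2+\alpha)\}^{-1/2}\exp\Big\{-\frac{s(\alpha-2s)\delta_i^2}{1+2s(2+\alpha)}\Big\}\le(1+4s)^{-1/2}\le e^{-s(2-\alpha)}.$$
The maximal inequality for nonnegative supermartingales then shows that
$$\Xi_m=\max_{0\le k\le m}\sum_{k<i\le m}(2-\alpha-W_i)$$
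has $\Pr(\Xi_m>x)\le e^{-sx}$, whatever $\delta$ is.

For $m>\hat k$, the definition of $\hat k$ gives $\sum_{\hat k<i\le m}X_i^2\le c(m-\hat k)$. Hence
$$\sum_{\hat k<i\le m}(2X_iZ_i-X_i^2)\ge\gamma(m-\hat k)-\Xi_m.$$
Sum by parts, using $\lambda_m-\lambda_{m+1}\le2m^{-3}$. With $B=\mathrm E\eta(\hat k)>0$, we obtain
$$D(\delta)\ge\gamma B-2\sum_{m>k_0}m^{-3}\,\mathrm E(\Xi_m\mathbf 1\{\hat k<m\}). \tag{4.1}$$

Use $\Xi_m\le\sqrt m+(\Xi_m-\sqrt m)_+$. Since $2\sum_{m>k}m^{-5/2}\le3k^{-1/2}\eta(k)$, the first part costs at most $3k_0^{-1/2}B$ in (4.1). For the second part, define
$$H_m=\sup_{k\ge m}\sum_{m<i\le k}(X_i^2-c),\qquad p_m=\Pr(H_m\le2m).$$
The event $\hat k<m$ implies $H_m\le2m$, and $H_m$ is independent of $\Xi_m$. Therefore
$$D(\delta)\ge(\gamma-3k_0^{-1/2})B-\frac2s\sum_{m>k_0}m^{-3}e^{-s\sqrt m}p_m. \tag{4.2}$$

It remains to bound $p_m$ by a multiple of $B$. This is where the larger models pay for the smaller ones. Let $m\ge k_0\ge16$, and put
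$$M=m^2,\qquad T=\sum_{m<i\le M}X_i^2,\qquad t=c(M-m)-H_M.$$
If $H_m\le2m$, then $T\le t+2m$ and $H_M\le2M$. If $T<t$, then order $m$ beats every order $k\ge M$, so $\hat k<M$. The last event has probability at most $B/\eta(M-1)\le MB$. Since $T$ is independent of $H_M$, Lemma 2 applied conditionally on $H_M$ gives
$$p_m\le m^3B+Cm^{-4}p_{m^2}.$$
The finite number $p^*=\sup_{m\ge k_0}p_m/m^3$ thus satisfies $p^*\le B+Cp^*/k_0$. For $k_0\ge2C$ this gives $p^*\le2B$, and (4.2) becomes
$$D(\delta)\ge B\Big(\gamma-3k_0^{-1/2}-\frac4s\sum_{m>k_0}e^{-s\sqrt m}\Big).$$
The bracket does not depend on $\delta$, and is positive for large $k_0$.

*(ii)* Give $\delta$ independent normal priors, with variance 3 at $i=k_0+1$, variance 1 for $k_0+1<i\le K$, and variance zero elsewhere. By (1.1), the average of $D$ is at most
$$-\tfrac12\lambda_{k_0+1}\mathrm E\big(X_{k_0+1}^2\mathbf 1\{\hat k=k_0\}\big)+1/K. \tag{4.3}$$
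Consider three independent events:

- $X_{k_0+1}^2\in[1/2,1]$;
- all partial sums of $X_i^2-2$ over $k_0+1<i\le K$ are nonpositive;
- all partial sums of $X_i^2-2$ over $i>K$ are nonpositive.

The first and third have positive probabilities that do not depend on $K$, the third because its random walk has negative drift. The second concerns a random walk with mean zero and finite variance. Its probability is therefore at least a constant times $K^{-1/2}$ (Feller (1971, Sections XII.7 and XVIII.5)).

On the intersection, all partial sums of $X_i^2-2$ starting from $k_0+1$ are at most $-1$. So $\hat k=k_0$ for every $c\ge2$. Summation by parts shows that the $\lambda$-weighted partial sums are negative too, so the untruncated AFIC also selects $k_0$. Truncation does not change this choice: it can only raise the competing scores, and if it acts at $k_0$, that score becomes the smallest variance term.

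In each case (4.3) is at most $-C'K^{-1/2}+K^{-1}$ for some $C'>0$, which is negative for large $K$. ∎

## 5. When Selection Cannot Dominate

The next result shows what the preceding constructions need. It covers randomised rules and rules that use all of $X$.

**Theorem 3.** *In the Gaussian experiment, no selection rule dominates in any of the following cases.*

*(i) The parameter space is $\mathbb R^q$ instead of $\ell^2$, and $\Lambda$ is positive definite.*

*(ii) All parametric candidates lie in one finite-dimensional subspace $E$ of $\ell^2$, and either $E$ is the only candidate or $\Lambda E\subset E$.*

*(iii) The operator $\Lambda$ is diagonal, the candidates are coordinate subspaces, and $\liminf_k(\sum_{i>k}\lambda_i)^{1/k}<\rho_0$, where $\rho_0>0$ is an absolute constant.*

Part (i) is a weighted form of the classical obstacle. Part (ii) includes the comparison of one parametric model with the nonparametric one. It also includes every finite list in the setting of Theorem 2.

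**Proof.** If $PX$ is selected, put $g=(I-P)X$, and put $g=0$ if $X$ is selected. The gain is $2\langle Z,\Lambda g\rangle-|g|_\Lambda^2$.

*(i)* Take $\delta\sim\mathrm N(0,s\Lambda-I)$, with $s>2/\lambda_{\min}(\Lambda)$. Then $\mathrm E(Z\mid X)=(s\Lambda)^{-1}X$, and $\langle X,g\rangle=\|g\|^2$. The posterior gain is $2\|g\|^2/s-|g|^2_\Lambda$, which is negative unless $g=0$. So either $D\equiv0$ or $D$ is negative somewhere.

*(ii)* Let $\phi(X)$ be the probability of a parametric choice. We may assume $\mathrm E_0\phi>0$, since otherwise $D\equiv0$. Use single and double primes for components in $E$ and $E^\perp$.

Let $\tau>0$ be the top eigenvalue of the compression of $\Lambda$ to $E^\perp$, with unit eigenvector $w$. Choose the sign of $w$, and a number $\kappa>0$, so that $\mathrm E_0(\phi\mathbf 1\{\langle X,w\rangle\ge\kappa\})>0$. For large $t$, take the prior
$$\delta=\delta'+tw,\qquad \delta'\sim\mathrm N(0,(t^4-1)I_E).$$
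With $p=\dim E$, the marginal density of $X$ relative to the case $\delta=0$ is at least $t^{-2p}\exp(t\langle X,w\rangle-t^2/2)$. The marginal probability of a parametric choice thus satisfies
$$\beta\ge C^{-1}t^{-2p}\exp(\kappa t-t^2/2). \tag{5.1}$$

Write $X'=t^2N$, with $N$ standard normal in $E$. Then $\mathrm E(Z\mid X)=Z''+N/t^2$, and the posterior gain from a parametric choice is
$$|Z''+N/t^2|_\Lambda^2-|g'+tw-N/t^2|_\Lambda^2.$$
Either $g'=0$ or $\Lambda g'\in E$, so $|g'+tw|^2_\Lambda\ge\tau t^2$. Now use
$$|x+y|^2\le(1+t^{-2})|x|^2+(1+t^2)|y|^2,\qquad |x-y|^2\ge(1-t^{-2})|x|^2-t^2|y|^2.$$
The posterior gain is then at most $Q-\tau t^2+\tau$, where
$$Q=(1+t^{-2})|Z''|^2_\Lambda+3t^{-2}|N|^2_\Lambda.$$
The average of $D$ is therefore at most
$$\mathrm E(Q-\tau t^2+\tau+1)_+-\beta. \tag{5.2}$$

Put $s=(1-t^{-2})/\{2\tau(1+t^{-2})\}$. If $\tau_i$ are the eigenvalues of the compression, then
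$$\mathrm E\exp\{s(1+t^{-2})|Z''|_\Lambda^2\}=\prod_i\{1-(1-t^{-2})\tau_i/\tau\}^{-1/2}\le t^{\operatorname{tr}\Lambda/\tau},$$
because $1-x+xu\ge u^x$ for $x\in[0,1]$ and $u>0$. The exponential moment of the other term of $Q$ tends to 1. Also $x_+\le e^{sx}/s$ and $s\tau t^2\ge t^2/2-1$. The expectation in (5.2) is thus at most $Ct^{\operatorname{tr}\Lambda/\tau}e^{-t^2/2}$. By (5.1), (5.2) is negative for large $t$.

*(iii)* Suppose that $D\ge0$ and $D(\delta^*)>0$. Write $\eta(k)=\sum_{i>k}\lambda_i$. Fix $k$, and let $f(z)$ be the average of $D$ when independent $\mathrm N(0,z)$ variables are added to the first $k$ coordinates of $\delta^*$.

If those coordinates are instead given $\mathrm N(0,1)$ priors, (1.1) shows that the average of $D$ is at most $\eta(k)$. For $z\in[1/4,1/2]$, the ratio of the two prior densities is at most $2^k\exp(\|\delta^*\|^2)$. Since $D\ge0$,
$$0\le f(z)\le C2^k\eta(k)\quad\text{on }[1/4,1/2], \tag{5.3}$$
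with $C$ independent of $k$.

Let $\phi_i(X)$ be the probability that coordinate $i$ is set to zero, and put $U=X-\delta^*$. Conditioning on $X$ gives
$$f(z)=\mathrm E_{\delta^*}\Big[\ell_z\sum_i\lambda_i\phi_i\Big(\frac{2X_iU_i}{1+z\mathbf 1\{i\le k\}}-X_i^2\Big)\Big],$$
where
$$\ell_z=(1+z)^{-k/2}\exp\Big\{\frac{z\sum_{i\le k}U_i^2}{2(1+z)}\Big\}.$$
For complex $|z|<1$ we have $\mathrm E_{\delta^*}|\ell_z|^2=(1-|z|^2)^{-k/2}$. Hence $f$ extends analytically to the unit disc, and $|f|\le C2^k$ on $|z|\le3/4$ by the Cauchy–Schwarz inequality.

Apply the two-constants theorem (Ransford (1995, Section 4.3)) in the disc $|z|<3/4$, slit along $[1/4,1/2]$. Let $\varpi>0$ be the harmonic measure of the slit, seen from 0. Together with (5.3), we obtain
$$D(\delta^*)=f(0)\le C2^k\eta(k)^{\varpi}.$$
With $\rho_0=2^{-1/\varpi}$, the right side tends to zero along a subsequence. This is a contradiction. ∎

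## 6. Concluding Remarks

For a rich enough family of focus parameters, parametric modelling can be had at no first-order cost, while still reporting a single fitted model. What makes this possible is the supply of larger models between the chosen one and the nonparametric alternative. Unbiased risk estimation does not deliver it: in Theorem 2, AIC lies exactly at the excluded endpoint.

The results establish possibility, and are not tuned for practice. The constants are crude, the growth of $L_n$ is not explicit, and the guaranteed gain at a low-order model can be very small. Theorem 2 is proved in the limit experiment only; the uniform statement for i.i.d. data concerns the rule (2.1).

Three questions remain open. The first is the largest gain that a dominating rule can achieve at a given small model. The second is the exact rate of eigenvalue decay separating Proposition 1 from Theorem 3(iii). The third is whether Theorem 3(ii) extends to every finite list of models, without the invariance condition on $E$.

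## References

Anderson, T. W. (1962). The choice of the degree of a polynomial regression as a multiple decision problem. *Annals of Mathematical Statistics* **33**, 255–265.

Armstrong, T. B., Kline, P. and Sun, L. (2024). Adapting to misspecification. arXiv:2305.14265.

Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields* **138**, 33–73.

Cheng, X., Liao, Z. and Shi, R. (2019). On uniform asymptotic risk of averaging GMM estimators. *Quantitative Economics* **10**, 931–979.

Cohen, M. P. and Kuo, L. (1985). The admissibility of the empirical distribution function. *Annals of Statistics* **13**, 262–271.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications, Vol. II [2nd edition]*. Wiley, New York.

Golubev, G. K. and Levit, B. Y. (1996). On the second order minimax estimation of distribution functions. *Mathematical Methods of Statistics* **5**, 1–31.

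Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proceedings of the Sixth Berkeley Symposium* **1**, 175–194.

Hansen, B. E. (2016). Efficient shrinkage in parametric models. *Journal of Econometrics* **190**, 115–132.

Jullum, M. and Hjort, N. L. (2017). Parametric or nonparametric: The FIC approach. *Statistica Sinica* **27**, 951–981.

Kempthorne, P. J. (1984). Admissible variable-selection procedures when fitting regression models by least squares for prediction. *Biometrika* **71**, 593–597.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics* **142**, 201–211.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* **35**, 454–466.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press, Cambridge.

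Sclove, S. L., Morris, C. and Radhakrishnan, R. (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. *Annals of Mathematical Statistics* **43**, 1481–1490.

Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. *Annals of the Institute of Statistical Mathematics* **16**, 155–160.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* **9**, 1135–1151.

Stone, C. J. (1981). Admissible selection of an accurate and parsimonious normal linear regression model. *Annals of Statistics* **9**, 475–485.

Tibshirani, R. J. and Rosset, S. (2019). Excess optimism: How biased is the apparent error of an estimator tuned by SURE? *Journal of the American Statistical Association* **114**, 697–712.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.
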